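# Large-System Limits of Greedy, Lipschitz, and Optimal Data-Dependent User Selection for MIMO Downlink with Many Users and Long Gaussian Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-dependent user selection (DD-US) chooses $\beta N$ out of $\alpha N$ users, with $\beta<1$, so that zero-forcing transmission of $T$ symbols from $N$ antennas needs little energy. DD-US is analyzed rigorously for i.i.d. Rayleigh fading and Gaussian signaling. The limit is $N\to\infty$, followed by $T\to\infty$ with $T^{-1}\ln\alpha\to c\in(0,\infty)$. Let $\theta\in(0,1)$ solve $\theta-1-\ln\theta=c$. The greedy algorithm is shown to attain the energy penalty $(1-\beta)^{-\theta}-1$ per antenna. No priority or online rule does better, even if it ends with an exhaustive search over a shortlist of $Ne^{o(T)}$ users. Neither does any rule whose selection probabilities are $o(\sqrt{N/\ln N})$-Lipschitz in the normalized channels and data. The optimal penalty is also determined. It lies strictly above the replica-symmetric prediction and strictly below the greedy penalty. The ratio of the greedy penalty to the optimum diverges as $\beta\to1$.

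## I. Introduction

A base station with many antennas can remove inter-user interference by zero-forcing beamforming. The price is extra transmit energy, called the energy penalty, which grows quickly near full load. User selection lowers this price. The number of candidate subsets is exponential, so practical schedulers add or exchange one user at a time [3]–[5].

Takeuchi and Kawabata [2] let the selection depend on the data symbols as well as on the channels, and gave a greedy algorithm for this purpose. Takeuchi, Müller, and Kawabata [1] studied the optimal selection with the non-rigorous replica method. In their simulations, the greedy algorithm moves away from the replica predictions as the number of users per antenna grows. They suggested that the algorithm may be responsible.

This leaves three questions. What does the greedy algorithm achieve? What is the true optimum? If the two differ, can a better algorithm close the gap?

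We address these questions for Gaussian signaling, long blocks, and $e^{cT+o(T)}$ users per antenna. This is the critical scaling for long blocks. With subexponentially many users per antenna the selection gain vanishes, and with superexponentially many the optimal penalty vanishes. Under this scaling we obtain the following results.

1. The greedy penalty has a closed form, and no priority or online rule with a shortlist of $Ne^{o(T)}$ users improves on it (Theorem 1).
2. No Lipschitz rule improves on it, although such a rule may process all users jointly (Theorem 2).
3. The optimum is the root of an explicit equation. It differs from both the greedy penalty and the replica-symmetric (RS) prediction of [1] (Theorem 3 and Corollary 1).

The lower bounds concern these classes of rules. They are not lower bounds for all polynomial-time algorithms.

The closest earlier results come from random optimization. Priority rules are the model of greedy algorithms due to Borodin, Nielsen, and Rackoff [6]. A gap between incremental and optimal search was found for large Gaussian submatrices in [7], and proved for online algorithms in [8]. Huang and Sellke [9] determined the limit of Lipschitz algorithms for mixed $p$-spin glasses.

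DD-US can also be regarded as a perceptron problem with $T$ weight vectors and equality constraints. For a fixed number of weight vectors, Montanari and Zhou [10] characterize a class of message-passing algorithms by a stochastic control problem. They also report concurrent hardness results of Huang, Sellke, and Sun. The free energy for one weight vector and a bounded continuous potential is obtained in [11]. These variational results are not used here.

Theorem 2 requires most of the work. Like the overlap-gap arguments of [9], [12], and [13], its proof runs the rule on correlated instances and produces a forbidden configuration. Our argument first extracts a hidden sequential order from the Lipschitz rule: a user enters when its conditional probability of selection first exceeds a small threshold. We then show that no group of consecutive users in this order is appreciably cheaper than in the greedy algorithm. The proof borrows the iteration behind weak regularity lemmas [14] and a Jensen argument for correlated instances [15]. The existence part of Theorem 3 combines a planted second moment, in the spirit of [16], with the concentration argument of Frieze [17].

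Section II describes the channel and the selection rules. Section III gives the results, Section IV evaluates them, and Section V concludes. The two longer proofs are in the appendices.

### A. Notation

The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We write $|\cdot|$ for the Euclidean norm of a vector or the size of a set. The identity matrix is $\mathbf I$. The matrix $A_S$ consists of the rows of $A$ indexed by $S$. A standard Gaussian matrix has independent $\mathcal{CN}(0,1)$ entries. We put $\psi(x)=x-1-\ln x$.

Two standard inequalities [18] are used repeatedly.

- A $\Lambda$-Lipschitz real function of a standard Gaussian matrix exceeds its mean by $t$ with probability at most $e^{-t^2/\Lambda^2}$.
- A sum of independent $[0,1]$-valued variables with mean at most $u$ reaches $y\ge u$ with probability at most $(eu/y)^y$.

## II. System Models

### A. MIMO Broadcast Channel

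A base station with $N$ antennas serves $m=\lfloor\beta N\rfloor$ out of $K=\lfloor\alpha N\rfloor$ single-antenna users, where $0<\beta<1$. In the notation of [1], $\beta=\alpha\kappa$.

The channel matrix is $G/\sqrt N$, and the data block is $X$. Here $G\in\mathbb C^{K\times N}$ and $X\in\mathbb C^{K\times T}$ are independent standard Gaussian matrices known to the base station. We write $A=[G,X]$, with rows $a_k=(g_k,x_k)$.

### B. Data-Dependent User Selection

For a set $S$ of at most $m$ users, define
$$U_S=G_S^{H}(G_SG_S^{H})^{-1}X_S,\qquad \Sigma_S=\mathbf I+U_S^HU_S,$$
with $U_\emptyset=0$. The zero-forcing transmit block is $\sqrt N\,U_S$. Its energy penalty per antenna is
$$q(S)=\frac1T\|U_S\|_F^2=\frac1T\operatorname{Tr}\Sigma_S-1. \tag{1}$$
After power normalization, the receive signal-to-noise ratio is inversely proportional to $q(S)$. Optimal DD-US minimizes (1) over all $S$ with $|S|=m$. Random selection gives $q(S)\to\beta/(1-\beta)$.

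### C. Selection Rules

Every rule may use a random seed independent of $A$.

**Definition 1 (Priority and online rules).** Give each user an independent uniform label in $[0,1]$. A *priority rule* builds a list of $M$ users, one per step. At each step it chooses a measurable score function on (row, label) pairs, based on the rows and labels listed so far. It then lists the unlisted user with the smallest score, breaking ties by label.

An *online rule* inspects the rows in a fixed order. It lists or rejects each user irrevocably, based on all rows seen so far, and lists between $m$ and $M$ users.

In both cases, any $m$ listed users may finally be served. They may be found by exhaustive search.

**Example 1 (Greedy DD-US).** Following [2], start from $S=\emptyset$ and add, $m$ times, the user $k$ that minimizes $q(S\cup\{k\})$. This is a priority rule with $M=m$. Local search that makes the best addition, deletion, or exchange for at most $M$ moves is also a priority rule.

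**Definition 2 (Lipschitz rules).** Let $f$ map $A$ to $[0,1]^K$. Suppose that, for every seed and each fixed $T$,
$$|f(A)-f(A')|\le\Lambda_N\|A-A'\|_F,\qquad \Lambda_N=o\big(\sqrt{N/\ln N}\big).$$
Let $\hat S=\{k:\xi_k<f_k(A)\}$, where the $\xi_k$ are independent and uniform on $[0,1]$. A *Lipschitz rule* outputs any $m$-set $S$ such that $|S\triangle\hat S|/N\to0$ in probability as $N\to\infty$.

This class is modeled on that of [9], which was designed to capture gradient and message-passing methods with boundedly many iterations. It includes deterministic rounding whenever $|f(A)-1_S|^2=o(N)$.

## III. Main Results

### A. Large-System Analysis

Fix $\beta\in(0,1)$ and $c\in(0,\infty)$, and let $\alpha=\alpha_T$ satisfy $T^{-1}\ln\alpha_T\to c$. An event holds *asymptotically* if its complement $E$ satisfies
$$\lim_{T\to\infty}\limsup_{N\to\infty}\Pr(E)=0.$$
Convergence of random variables is understood in this sense.

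Define $\theta\in(0,1)$ and $\mu>0$ by
$$\psi(\theta)=c,\qquad \mu=\theta^{-1}-1,\qquad\text{so that}\quad \ln(1+\mu)-\mu\theta=c. \tag{2}$$

Let $\Pi_S$ be the orthogonal projector onto $\ker G_S$, and put
$$V_S=\begin{pmatrix}-U_S\\ \mathbf I\end{pmatrix}\Sigma_S^{-1/2},\qquad \Delta(S,B)=\ln\det\Sigma_{S\cup B}-\ln\det\Sigma_S .$$
The matrix $V_S$ has orthonormal columns and depends only on $A_S$.

**Lemma 1.** Let $S$ and $B$ be disjoint, with $|S|+|B|\le m$. Put $R=A_BV_S$ and $\Phi=G_B\Pi_SG_B^H$. Then
$$\Sigma_{S\cup B}=\Sigma_S^{1/2}(\mathbf I+R^H\Phi^{-1}R)\Sigma_S^{1/2}. \tag{3}$$
For deterministic $S$ and $B$, with $d=N-|S|$ and $s\ge0$,
$$\mathbb E\big[e^{-s\Delta(S,B)}\mid A_S\big]=\prod_{i=0}^{|B|-1}\prod_{t=0}^{T-1}\Big(1+\frac{s}{d-i+t}\Big)^{-1}. \tag{4}$$

*Proof of Lemma 1:* The matrix $U_S+\Pi_SG_B^H\Phi^{-1}(X_B-G_BU_S)$ solves the equations of $S\cup B$, and its columns lie in the range of $G_{S\cup B}^H$. It therefore equals $U_{S\cup B}$. Since $\Pi_SU_S=0$, (3) follows.

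The columns of $V_S$ are orthogonal to $\ker G_S\times\{0\}$. For one new user $k$, the variables $|a_kV_S|^2$ and $|g_k\Pi_S|^2$ are thus independent gamma variables with shapes $T$ and $d$. Hence $e^{-\Delta(S,\{k\})}$ has the law $\mathrm{Beta}(d,T)$. Adding users one at a time gives (4), which is the classical factorization of Wilks' statistic. ∎

Fix $\varepsilon\in(0,\theta)$ and a small $\delta>0$, and put $b=\lfloor\delta N\rfloor$. A pair $(S,B)$ of disjoint sets is *cheap* if $|B|\ge b$, $|S|+|B|\le m$, and
$$\Delta(S,B)<(\theta-\varepsilon)\frac{bT}{N-|S|}. \tag{5}$$
By (3), $\Delta(S,B)$ increases with $B$. A cheap pair therefore stays cheap when $B$ is reduced to any $b$ of its users.

**Lemma 2.** Let $|S|=m$, and let $S'\subset S$ be an ordered set with $|S'|\ge m-\delta N$. Cut $S'$ into consecutive groups of $b+1$ users, discarding the remainder. Suppose that no group forms a cheap pair with the set of its predecessors in $S'$. Then, as $N\to\infty$,
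$$\ln(1+q(S))\ge(\theta-\varepsilon)\Big(\ln\frac1{1-\beta}-\frac{3\delta}{1-\beta}\Big)-o(1).$$

*Proof of Lemma 2:* The arithmetic–geometric mean inequality gives $\ln(1+q(S))\ge T^{-1}\ln\det\Sigma_S$. By monotonicity and telescoping, this is at least $(\theta-\varepsilon)\sum_j b/(N-j(b+1))$, where $j=0,1,\dots$ runs over the groups. The sum is at least $\int_0^{\beta-3\delta}(1-u)^{-1}du-o(1)$. ∎

**Lemma 3.** Let $\nu$ be the law of a (row, label) pair. Given the first $j$ steps of a priority rule, the unlisted pairs are i.i.d. with law $\nu(\cdot\mid\Omega_j)$. The sets $\Omega_j$ are determined by those steps and decrease with $j$. Moreover, $1-\nu(\Omega_j)$ is distributed as the $j$th order statistic of $K$ uniform variables.

*Proof of Lemma 3:* We use induction, with $\Omega_0$ the whole space. The order defined by the next score and the label has no atoms under $\nu(\cdot\mid\Omega_j)$. The quantiles of the $K-j$ unlisted users in this order are therefore independent and uniform.

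Given the winner, the other users are i.i.d. on the part $\Omega_{j+1}$ of $\Omega_j$ that follows it. The ratio $\nu(\Omega_{j+1})/\nu(\Omega_j)$ is distributed as the maximum of $K-j$ uniform variables, independently of the past. This is the recursion of uniform order statistics. ∎

In particular, $1-\nu(\Omega_j)-j/K\to0$ in probability as $N\to\infty$.

### B. Energy Penalty of Greedy and Priority Rules

**Theorem 1.** Let
$$q_{\rm gr}=(1-\beta)^{-\theta}-1. \tag{6}$$

(a) For every priority or online rule with $M\le Ne^{o(T)}$, and every $\varepsilon'>0$, the output satisfies $q(S)\ge q_{\rm gr}-\varepsilon'$ asymptotically.

(b) The penalty of greedy DD-US converges to $q_{\rm gr}$.

*Proof of Theorem 1:* (a) Take $s=\mu(d+T)$ in (4). By Markov's inequality and (2), $b$ independent Gaussian rows form a cheap pair with a given set with probability at most
$$\exp\{bT[\mu(\theta-\varepsilon)(1+T/d)-\ln(1+\mu)]\}\le e^{-bT(c+\mu\varepsilon/2)}$$
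for large $N$.

Fix a set of at most $m$ positions in the list, and let $j$ be the last of them, or $0$ if the set is empty. Let $S_0$ be the users in these positions. Condition on the history up to the filling of position $j$.

For a priority rule with $\nu(\Omega_j)\ge1/2$, the remaining rows are independent, each with density at most 2 relative to the Gaussian law. For an online rule, the rows not yet seen are independent and Gaussian. In either case, some $b$ of them form a cheap pair with $S_0$ with probability at most
$$\binom Kb2^be^{-bT(c+\mu\varepsilon/2)}\le e^{-bT\mu\varepsilon/4}$$
for large $T$.

There are at most $(eM/m)^m=e^{No(T)}$ sets of positions, and $\nu(\Omega_M)\ge1/2$ asymptotically by Lemma 3. Thus, asymptotically, every $m$-subset of the list satisfies the hypothesis of Lemma 2 in the order of listing. Let $\varepsilon,\delta\to0$.

(b) Only the upper bound remains. Let $S$ be the greedy set after $j$ steps. By (3), adding a row $a=(g,x)$ increases $\operatorname{Tr}\Sigma_S$ by
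$$\frac{|aV_S|^2\;\omega\Sigma_S\omega^H}{|g\Pi_S|^2},\qquad \omega=\frac{aV_S}{|aV_S|}.$$
Fix $\theta'\in(\theta,1)$. Under $\nu$, the following three events are independent:
$$|aV_S|^2\le\theta'T,\qquad \omega\Sigma_S\omega^H\le(1+\varepsilon)\frac{\operatorname{Tr}\Sigma_S}{T},\qquad |g\Pi_S|^2\ge(1-\varepsilon)(N-j).$$
The first has probability $e^{-T\psi(\theta')+o(T)}$ by Cramér's theorem. The second has probability at least $\varepsilon/(1+\varepsilon)$ by Markov's inequality. The third has probability tending to one. Since $\psi(\theta')<c$, their intersection has measure at least $2/\alpha$ for large $T$.

Whenever $1-\nu(\Omega_j)\le1/\alpha$, each unlisted user lies in this intersection with probability at least $1/\alpha$. None does with probability at most $e^{-N/2}$. By Lemma 3, $1-\nu(\Omega_m)\le1/\alpha$ asymptotically. Hence, asymptotically, such a user is available at every step, and the output satisfies
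$$1+q(S)\le\prod_{j=0}^{m-1}\Big(1+\frac{(1+\varepsilon)\theta'}{(1-\varepsilon)(N-j)}\Big).$$
The product tends to $(1-\beta)^{-\theta'(1+\varepsilon)/(1-\varepsilon)}$. Let $\varepsilon\to0$ and $\theta'\to\theta$. ∎

### C. Energy Penalty of Lipschitz Rules

**Theorem 2.** For every Lipschitz rule and every $\varepsilon'>0$, the output satisfies $q(S)\ge q_{\rm gr}-\varepsilon'$ asymptotically.

Cheap pairs do exist, as Theorem 3 implies. The next proposition shows that one pool of $O(N)$ users cannot support many of them with nearly disjoint second components.

**Proposition 1.** For every $\varepsilon\in(0,\theta)$ and every sufficiently small $\delta$, there is $\rho\in(0,1)$ with the following property. For every $D\ge1$ and every sufficiently large $T$, there is an integer $J$ such that the statement below holds for all large $N$.

Take a population of users with independent standard Gaussian rows. Fix any subsets $\mathcal K_1,\dots,\mathcal K_J$, each of at most $K$ users. With probability at least $1-e^{-N}$, no pool $P\subset\mathcal K_1$ with $|P|\le DN$ admits cheap pairs $(S_\ell,B_\ell)$, $1\le\ell\le J$, satisfying
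$$S_\ell\subset P,\qquad B_\ell\subset\mathcal K_\ell\setminus P,\qquad |B_\ell|=b,\qquad |B_\ell\cap B_{\ell'}|\le\rho N\quad(\ell\ne\ell'). \tag{7}$$

*Proof of Proposition 1:* See Appendix A. ∎

It is essential that $\rho$ does not depend on $D$, because the pool constructed next has size of order $N/\rho$.

*Proof of Theorem 2:* Take $\varepsilon,\delta,\rho,D,T,J$ as in Proposition 1.

*The hidden order.* Reveal the seed at time 0. Then reveal the entries of $A$ one at a time, row by row, and finally the variables $\xi_k$ one at a time. Call this filtration $\mathcal F_t$, and put $p_k(t)=\Pr(k\in\hat S\mid\mathcal F_t)$.

Revealing an entry $z$ of $A$ moves the vector $p$ by at most $\Lambda_N(|z|+1)$. Revealing one $\xi_k$ moves it by at most 1. With probability tending to one, all entries satisfy $|z|\le2\sqrt{\ln N}$, and then
$$|p(t)-p(t-1)|\le\tfrac14\rho\sqrt N \tag{8}$$
for every $t$.

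Say that user $k$ *enters* at the first time at which its row is fully revealed and $p_k(t)>\rho/4$. Every user in $\hat S$ enters. Order the entering users as $k_1,k_2,\dots$ by entry time, breaking ties by index, and put $P_i=\{k_1,\dots,k_i\}$.

We have $\mathbb E|\hat S|\le N$ for large $N$. By Doob's maximal inequality, the expected number of entering users is at most $4N/\rho$. This number therefore exceeds $DN$ with probability at most $4/(\rho D)$.

*Excluding cheap pairs.* Fix $t$ and $i\le DN$. Let $\mathcal C_{t,i}$ be the event that all of the following hold:

- user $k_{i+1}$ enters at time $t$, and (8) holds at that time;
- $|\hat S|\le N$;
- there is a cheap pair $(S_0,B)$ with $S_0\subset P_i$, $B\subset\hat S\setminus P_i$, and $|B|=b+1$.

The first condition is determined by $\mathcal F_t$. When it holds, so is $P_i$.

Take $J$ copies of the experiment that are independent given $\mathcal F_t$. By Jensen's inequality, $\mathcal C_{t,i}$ occurs in all copies with probability at least $\Pr(\mathcal C_{t,i})^J$.

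If an entry of $A$ is revealed at time $t$, delete its row from every copy. That row is not in $P_i$, by the tie-breaking rule. The earlier rows are common to all copies, and the later rows are independent across copies. The copies thus form fixed subsets $\mathcal K_1,\dots,\mathcal K_J$ of one Gaussian population. Each set $B$ retains at least $b$ users, and we reduce it to exactly $b$.

We next bound the overlaps. Every common user $k\notin P_i$ has $p_k(t-1)\le\rho/4$. Let $I$ be the set of these users that belong to $\hat S$ in copy $\ell'$. When $|I|\le N$, (8) gives
$$\sum_{k\in I}p_k(t)\le\tfrac14\rho N+\sqrt N\,|p(t)-p(t-1)|\le\tfrac12\rho N.$$
The function $\sum_{k\in I}f_k$ is $\Lambda_N\sqrt N$-Lipschitz. Apply Gaussian concentration to the unrevealed entries, and Hoeffding's inequality to the unrevealed $\xi_k$. The set $\hat S$ in another copy contains more than $\rho N$ users of $I$ with probability at most
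$$e^{-\rho^2N/(16\Lambda_N^2)}+e^{-\rho^2N/8}.$$

If $\mathcal C_{t,i}$ occurs in all copies and no such large overlap occurs, we obtain the configuration (7). Therefore
$$\Pr(\mathcal C_{t,i})^J\le e^{-N}+J^2\big(e^{-\rho^2N/(16\Lambda_N^2)}+e^{-\rho^2N/8}\big).$$
The right-hand side decays faster than every power of $N$. There are $O(N^3)$ pairs $(t,i)$, so with probability tending to one no $\mathcal C_{t,i}$ occurs.

*Conclusion.* Order $S'=S\cap\hat S$ by entry. A group whose first user is $k_{i+1}$ lies in $\hat S\setminus P_i$, and its predecessors lie in $P_i$. Hence Lemma 2 applies with probability at least $1-4/(\rho D)-o(1)$, for all large $T$. Let $D\to\infty$, and then $\varepsilon,\delta\to0$. ∎

### D. Optimal Energy Penalty

For $0<q\le\beta/(1-\beta)$, define
$$\Psi(q)=\ln(1+q)-\beta\ln q+\beta\ln\beta+(1-\beta)\ln(1-\beta).$$
This function decreases strictly from $\infty$ to $0$. Direct integration shows that
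$$\Psi(q)=\max_{\sigma\ge0}\Big\{\int_0^\beta\ln\Big(1+\frac\sigma{1-u}\Big)du-\sigma\ln(1+q)\Big\}, \tag{9}$$
with the maximum attained at $1+\sigma=\beta(1+q)/q$.

**Theorem 3.** The optimal penalty $\min_{|S|=m}q(S)$ converges to the unique solution $q_{\rm opt}\in(0,\beta/(1-\beta))$ of
$$\Psi(q_{\rm opt})=\beta c. \tag{10}$$

*Proof of Theorem 3:* See Appendix B. ∎

The optimum is monotone in $K$. Letting $c\to0$ or $c\to\infty$ in (10) therefore justifies the description of the critical scaling in Section I.

For Gaussian signaling, the RS equation of [1, Proposition 1] reads $q=\beta\theta_T(1+q)$. Here $\theta_T$ is the conditional mean of a unit-mean gamma variable of shape $T$, given that it lies below its $(\beta/\alpha)$-quantile. By Cramér's theorem, $\theta_T\to\theta$. The RS prediction thus tends to
$$q_{\rm RS}=\frac{\beta\theta}{1-\beta\theta}. \tag{11}$$

**Corollary 1.** For all $\beta\in(0,1)$ and $c>0$,
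$$q_{\rm RS}<q_{\rm opt}<q_{\rm gr}<\frac\beta{1-\beta}.$$
In particular, the RS prediction underestimates the average optimal penalty at $(T,\alpha_T)$ for all sufficiently large $T$. As $\beta\to1$, we have $q_{\rm opt}\to1/(e^c-1)$, whereas $q_{\rm gr}\to\infty$.

*Proof of Corollary 1:* Since $\ln(1+x)<x$ for $x>0$,
$$\Psi(q_{\rm RS})=-\beta\ln\theta-(1-\beta)\ln\Big(1+\frac{\beta(1-\theta)}{1-\beta}\Big)>\beta c.$$
At $q=q_{\rm gr}$, the expression maximized in (9) is $\int_0^\beta[\ln(1+y)-\theta y]\,du$, with $y=\sigma/(1-u)$. By (2), the integrand is at most $c$, with equality only at $y=\mu$. Hence $\Psi(q_{\rm gr})<\beta c$. The last inequality follows from $\theta<1$.

A lower bound in probability on a nonnegative variable gives the same asymptotic bound on its mean. Finally, $\Psi(q)\to\ln(1+1/q)$ locally uniformly as $\beta\to1$. ∎

## IV. Numerical Results

Table I evaluates (6), (10), and (11) for $\theta=1/2$, that is, $c\approx0.193$.

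**Table I. Limiting energy penalty per antenna.**

| $\beta$ | RS prediction | Optimum | Greedy | Random | Greedy loss |
|---|---|---|---|---|---|
| 0.5 | 0.333 | 0.409 | 0.414 | 1 | 0.05 dB |
| 0.9 | 0.818 | 1.81 | 2.16 | 9 | 0.8 dB |
| 0.99 | 0.980 | 3.80 | 9.00 | 99 | 3.8 dB |
| 0.999 | 0.998 | 4.53 | 30.6 | 999 | 8.3 dB |

The load $\beta=0.5$ is the one at which [1, Fig. 4] shows a growing gap between greedy selection and the replica predictions. In the first row of the table, more than 90% of the gap between the greedy and RS values is an error of the RS formula. The simulations in [1] use moderate $\alpha$, so the table is not a numerical prediction for them.

Near full load the picture changes. The optimum stays bounded, while the penalty of every rule covered by Theorems 1 and 2 diverges.

## V. Conclusions

For Gaussian signaling with long blocks and $e^{cT+o(T)}$ users per antenna, the greedy and optimal penalties of DD-US have been determined exactly. The greedy algorithm is strictly suboptimal. Nevertheless, it is asymptotically at least as good as every Lipschitz rule, and as every priority or online rule with a shortlist of $Ne^{o(T)}$ users. The results do not give exact penalties for fixed $T$ and $\alpha$, or for other modulations and relaxed alphabets.

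## Appendix A. Proof of Proposition 1

### A. Uniform Bounds

Put $\gamma=\mu\varepsilon/8$. For $Z\in\mathbb C^{(N+T)\times T}$, define
$$\varphi_Z(a)=\min\big\{1,\;e^{-(c+\gamma)T}\det(\mathbf I+Z^HZ)\,e^{-|aZ|^2}\big\}.$$

**Lemma 4.** There are constants $C_0=C_0(c)$ and $C_1=C_1(c,\varepsilon)$ with the following property. Fix $L$, and let $T$ and then $N$ be large. For a Gaussian population of at most $LK$ users, both statements below hold with probability at least $1-e^{-2N}$.

(i) For every set $I$ of at most $N$ users and every matrix $Z$ with $T$ columns,
$$\|A_IZ\|_F^2\le\tfrac12C_0\big(N\|Z\|_F^2+|I|T\|Z\|^2\big)\le C_0NT\|Z\|^2. \tag{12}$$
The same bound holds with $A_I^H$ in place of $A_I$.

(ii) For every $Z$ with $\|Z\|^2\le\mu$, we have $\sum_k\varphi_Z(a_k)\le C_1N$.

*Proof of Lemma 4:* (i) Let $s_j$ be the sum of the $j$ largest squared singular values of $A_I$. The function $\sqrt{s_j}$ is 1-Lipschitz, and its mean is at most $\sqrt j\,\mathbb E\|A_I\|=O(\sqrt{jN})$.

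There are at most $e^{N+2cTi}$ sets $I$ of size $i$. Apply Gaussian concentration with $t^2=2cT|I|+4N$. Except with probability $NTe^{-3N}$, we obtain $s_j\le\frac12C_0(jN+|I|T)$ for all $I$ and all $j\le T$.

Let $z_1\ge\dots\ge z_T$ be the squared singular values of $Z$, and put $z_{T+1}=0$. Von Neumann's trace inequality gives $\|A_IZ\|_F^2\le\sum_j(z_j-z_{j+1})s_j$. This proves (12), and the argument for $A_I^H$ is identical.

(ii) Take an operator-norm $h$-net of $\{\|Z\|^2\le\mu\}$ with at most $(3\sqrt\mu/h)^{2(N+T)T}$ points. Let $\hat Z$ approximate $Z$, and put $Z'=\sqrt{1-h}\,\hat Z$.

By (12), fewer than $N$ users have $|a_k(Z-\hat Z)|^2>C_0h^2T$. Every other user satisfies $|a_kZ|^2\ge|a_kZ'|^2-C_0hT$. Also,
$$\ln\det(\mathbf I+Z^HZ)\le\ln\det(\mathbf I+Z'^HZ')+h(2\sqrt\mu+\mu)T.$$
For small $h=h(c,\varepsilon)$, these other users therefore satisfy
$$\varphi_Z(a_k)\le\min\big\{1,\;e^{-(c+\gamma/2)T}\det(\mathbf I+Z'^HZ')e^{-|a_kZ'|^2}\big\}.$$

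For a fixed net point, the variables on the right are independent. Their total mean is at most $LKe^{-(c+\gamma/2)T}\le Ne^{-\gamma T/3}$. Their sum thus exceeds $xN$ with probability at most $e^{-x\gamma NT/3}$ for $x\ge e$. A large $x=x(c,\varepsilon)$ permits a union bound over the net. Take $C_1=x+1$. ∎

### B. A Saturation Lemma

**Lemma 5.** Let $F$ be a random linear map, and let $\mathcal T$ be a finite set of tests. Each test $\tau$ has a deterministic subspace $E_\tau$ of the domain of $F$. Suppose that, for every subspace $\mathcal W$, the event "$\tau$ fails at $\mathcal W$"

- is determined by the restriction of $F$ to $\mathcal W+E_\tau$, and
- has probability at most $p$ given the restriction of $F$ to $\mathcal W$.

Then, except with probability $(|\mathcal T|p)^r$, there is a sum $\mathcal W$ of fewer than $r$ spaces $E_\tau$ at which no test fails.

*Proof of Lemma 5:* Otherwise, starting from $\{0\}$, we find tests $\tau_1,\dots,\tau_r$ such that $\tau_j$ fails at $E_{\tau_1}+\dots+E_{\tau_{j-1}}$. By successive conditioning, each fixed sequence has probability at most $p^r$. ∎

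### C. Two Types of Cheap Pairs

The constants are chosen in the following order.

1. Take $\eta\le\varepsilon/4$ small, depending on $\varepsilon$, $\beta$, and $c$.
2. Put $\zeta=\eta^2/(6+4\sqrt{C_0})$ and $L_2=\lceil\zeta^{-2}\rceil$.
3. Require $\delta\le\eta^3$ and $L_2\delta\,(1+2c+2\ln(3/\zeta))\le\zeta^2/16$.
4. Put $L_1=\lceil5(C_1+1)/(\eta\delta)\rceil$ and $\rho=\min\{L_1^{-2},\,\zeta^2\delta^2/(2C_0)\}$.

Given $D$, we then take $T$, $J$, and $N$ large, in that order. We work on the event that Lemma 4 holds for every union of at most $\max(L_1,L_2)$ of the sets $\mathcal K_\ell$.

Let $\mathcal Q$ be a finite operator-norm $(1/T)$-net of the $T\times T$ orthogonal projections of rank at least $(1-\eta)T$. Call user $k$ *lucky for* $(S,Q)$ if
$$|a_kV_SQ|^2\le(\theta-\varepsilon/2)T.$$

Consider a pair $(S,B)$ with $|B|=b$ and $B$ inside one $\mathcal K_\ell$. Remove from $B$ the users with $|a_kV_S|^2>C_0NT/(\eta b)$, and call the remainder $B'$. By (12), at most $\eta b$ users are removed.

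Put $R=A_{B'}V_S$, and obtain $\hat R$ by capping the singular values of $R$ at $\sqrt{b/\eta}$. Thus $\hat R$ is $R$ multiplied on the right by a contraction. Let $Y=\sqrt{\eta/b}\,\hat R$, extended by zero rows to the whole population. Then
$$\|Y\|\le1,\qquad |Y_k|^2\le C_0NT/b^2\quad\text{for every row }Y_k. \tag{13}$$

The pair is of **type I** if, for some $Q\in\mathcal Q$, at least $\eta b$ users of $B$ are lucky for $(S,Q)$. It is of **type II** if
$$\|\Pi_SG^HY\|_F>\sqrt{N-|S|}\,\|Y\|_F+\eta^2\sqrt{NT}. \tag{14}$$

We show that every cheap pair has one of these types. Suppose that $(S,B)$ has neither.

If at least $\eta T$ singular values were capped, then $\|\hat R\|_F^2\ge bT$. Otherwise, let $Q\in\mathcal Q$ approximate the projection onto the uncapped right singular vectors. Then $\|\hat R\|_F\ge\|RQ\|_F-\|R\|_F/T$. At least $(1-2\eta)b$ users of $B'$ are not lucky, and $\|R\|_F^2\le C_0NT$. In both cases, for large $T$,
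$$\|\hat R\|_F^2\ge(1-3\eta)(\theta-\varepsilon/2)bT. \tag{15}$$

Put $d=N-|S|\ge(1-\beta)N$ and $\Phi=G_{B'}\Pi_SG_{B'}^H$. By (15), $\|Y\|_F^2\ge\eta\theta T/4$. Since (14) does not hold,
$$\frac{\operatorname{Tr}\hat R^H\Phi\hat R}{\|\hat R\|_F^2}=\frac{\|\Pi_SG^HY\|_F^2}{\|Y\|_F^2}\le d\,(1+O(\eta)).$$
The implied constants here and below depend only on $\beta$ and $c$.

The matrix $\hat R^H(\Phi+\eta N\mathbf I)^{-1}\hat R$ has norm at most $\delta/\eta^2\le\eta$. By (3), the relation $\hat R\hat R^H\preceq RR^H$, and Jensen's inequality,
$$\begin{aligned}\Delta(S,B)&\ge\ln\det\big(\mathbf I+\hat R^H(\Phi+\eta N\mathbf I)^{-1}\hat R\big)\\&\ge(1-\eta)\frac{\|\hat R\|_F^4}{\operatorname{Tr}\hat R^H(\Phi+\eta N\mathbf I)\hat R}\ \ge\ (1-O(\eta))(\theta-\varepsilon/2)\frac{bT}{d}.\end{aligned}$$
For small $\eta$, this contradicts (5).

It remains to exclude $J/2$ pairs of either type in (7). There are at most $e^{2cDNT}$ possible pools. For each fixed pool $P$, we condition on $A_P$. This fixes $V_S$ and $\Pi_S$ for all $S\subset P$ with $|S|\le m$.

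### D. Pairs of Type I

We apply Lemma 5 to the map $v\mapsto(a_kv)_{k\notin P}$. A test is a triple $(S,Q,\ell)$ with $S\subset P$, $|S|\le m$, $Q\in\mathcal Q$, and $\ell\le J$. Its subspace is the range of $V_S$.

For a subspace $\mathcal W$ with orthogonal projector $\Pi_{\mathcal W}$, put
$$V=V_SQ,\qquad \Theta=V^H(\mathbf I-\Pi_{\mathcal W})V,\qquad Z=\sqrt\mu\,\Pi_{\mathcal W}V(\mathbf I+\mu\Theta)^{-1/2}.$$
The columns of $Z$ lie in $\mathcal W$, and $\|Z\|^2\le\mu$.

Gaussian integration shows that $\mathbb E[e^{-\mu|aV|^2}\mid a\Pi_{\mathcal W}]$ is a constant multiple of $e^{-|aZ|^2}$. Taking expectations identifies the constant as $(1+\mu)^{-\operatorname{rank}Q}\det(\mathbf I+Z^HZ)$. By Markov's inequality, (2), and $\eta\le\varepsilon/4$,
$$\Pr(k\text{ is lucky}\mid a_k\Pi_{\mathcal W})\le e^{-\gamma T}\varphi_Z(a_k)\qquad\text{whenever }\varphi_Z(a_k)<1. \tag{16}$$

The test fails at $\mathcal W$ if both of the following hold:

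- $\sum_{k\in\mathcal K_\ell\setminus P}\varphi_Z(a_k)\le C_1N$;
- at least $\eta b/2$ users of $\mathcal K_\ell\setminus P$ are lucky and have $\varphi_Z(a_k)<1$.

By (16) and independence of the rows, the conditional probability of failure is at most
$$p=\big(2eC_1Ne^{-\gamma T}/(\eta b)\big)^{\eta b/2}.$$
There are at most $2^{DN}|\mathcal Q|J$ tests. Hence $|\mathcal T|p\le e^{-\gamma\eta\delta NT/4}$ for large $T$ and $N$.

Choose $r$ large enough for a union bound over the pools. It does not depend on $J$ or $N$. Except with probability $e^{-NT}$, every pool has a space $\mathcal W$ of dimension at most $rT$ at which no test fails.

Now suppose that $J/2$ pairs in (7) are of type I, and let $Z_\ell$ be their matrices at this $\mathcal W$. The first condition for failure holds by Lemma 4(ii). The second therefore does not, so more than $\eta b/2$ users of each $B_\ell$ have $\varphi_{Z_\ell}(a_k)=1$.

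The $Z_\ell$ lie in a bounded subset of a space of complex dimension at most $rT^2$. For any $h>0$, a sufficiently large $J$ thus gives $L_1$ of them within distance $h$ of one another. Number these $1,\dots,L_1$.

The value $\varphi_Z(a)$ is Lipschitz in $aZ$ and $\ln\det(\mathbf I+Z^HZ)$, with a constant independent of $N$ and $J$. By (12), a small $h$ independent of $N$ and $J$ ensures
$$\sum_{k\in B_\ell}|\varphi_{Z_\ell}(a_k)-\varphi_{Z_1}(a_k)|\le\eta b/4\qquad(\ell\le L_1).$$
The overlap bound in (7) now gives
$$\sum_{k\in B_1\cup\dots\cup B_{L_1}}\varphi_{Z_1}(a_k)\ge\frac{L_1\eta b}{4}-L_1^2\rho N>C_1N.$$
This contradicts Lemma 4(ii).

### E. Pairs of Type II

For each $\ell$ and each $b$-subset of $\mathcal K_\ell\setminus P$, consider the matrices with $T$ columns and norm at most 1 that are supported on those rows. Take an operator-norm $\zeta$-net of each such family. Let $\mathcal N$ be the union of these nets. For large $T$,
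$$|\mathcal N|\le Je^{2cbT}(3/\zeta)^{2bT}.$$

We apply Lemma 5 to the map $y\mapsto G^Hy$ on vectors supported outside $P$. A test consists of a set $S\subset P$ with $|S|\le m$ and matrices $\hat Y_1,\dots,\hat Y_{L_2}\in\mathcal N$. Put
$$\bar Y=\frac1{L_2}\sum_{\ell=1}^{L_2}\hat Y_\ell,\qquad Y^\circ=\hat Y_1-\bar Y.$$
The subspace of the test is the range of $Y^\circ$. The test fails at $\mathcal W$ if
$$\|\Pi_SG^H(\mathbf I-\Pi_{\mathcal W})Y^\circ\|_F>\sqrt{N-|S|}\,\|Y^\circ\|_F+\zeta\sqrt{NT}.$$

The left-hand side is independent of $G^H\Pi_{\mathcal W}$ and is 2-Lipschitz in the rows outside $P$. Its mean is at most the first term on the right. We may therefore take $p=e^{-\zeta^2NT/4}$.

There are at most $2^{DN}|\mathcal N|^{L_2}$ tests. The choice of $\delta$ gives $|\mathcal T|p\le e^{-\zeta^2NT/8}$ for large $T$ and $N$. As before, choose $r$ independent of $J$ and $N$. Except with probability $e^{-NT}$, every pool has a sum $\mathcal W$ of fewer than $r$ test spaces at which no test fails. Each test space is supported on at most $L_2b\le N$ rows, so (12) gives $\|G^H\Pi_{\mathcal W}\|^2\le rC_0NT$.

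Suppose that $J/2$ pairs in (7) are of type II. Approximate their matrices $Y_\ell$ by net points $\hat Y_\ell$ supported on $B_\ell$. The matrices $\Pi_{\mathcal W}\hat Y_\ell$ lie in a bounded subset of a space of complex dimension at most $rT^2$. For large $J$, some $L_2$ of them are within Frobenius distance $\zeta/\sqrt{rC_0}$ of one another.

Number these $1,\dots,L_2$, and consider their test with $S=S_1$. By (7) and (13),
$$\Big\|\frac1{L_2}\sum_{\ell=1}^{L_2} Y_\ell\Big\|_F^2\le\frac T{L_2}+\rho N\,\frac{C_0NT}{b^2}\le2\zeta^2T.$$
Hence $\|\bar Y\|_F\le3\zeta\sqrt T$ and $\|Y^\circ\|_F\le\|Y_1\|_F+4\zeta\sqrt T$.

Decompose
$$Y_1=(\mathbf I-\Pi_{\mathcal W})Y^\circ+\Pi_{\mathcal W}Y^\circ+\bar Y+(Y_1-\hat Y_1).$$
The first term is controlled because the test does not fail. The choice of indices and (12) bound the other three:
$$\|G^H\Pi_{\mathcal W}Y^\circ\|_F\le\zeta\sqrt{NT},\qquad \|G^H\bar Y\|_F\le\zeta\sqrt{5C_0NT},\qquad \|G^H(Y_1-\hat Y_1)\|_F\le\zeta\sqrt{C_0NT}.$$
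Adding these estimates yields
$$\|\Pi_{S_1}G^HY_1\|_F\le\sqrt{N-|S_1|}\,\|Y_1\|_F+(6+4\sqrt{C_0})\zeta\sqrt{NT}.$$
This contradicts (14).

The exceptional events have total probability at most $2^Je^{-2N}+2e^{-NT}$, which is below $e^{-N}$ for large $N$. ∎

## Appendix B. Proof of Theorem 3

### A. Lower Bound

Fix $q<q_{\rm opt}$. If $q(S)\le q$, then $\Delta(\emptyset,S)\le T\ln(1+q)$. Apply (4) with $s=\sigma N$, and use (9). For each $m$-set $S$, as $N\to\infty$,
$$\Pr(q(S)\le q)\le e^{-NT(\Psi(q)-o(1))}.$$
There are at most $(eK/m)^m$ such sets, and the exponent of this bound divided by $NT$ tends to $\beta c$. Since $\Psi(q)>\beta c$, the union bound applies.

### B. A Tilted Distribution

Fix $q\in(q_{\rm opt},\beta/(1-\beta))$ and $c_1\in(\Psi(q)/\beta,c)$. Put
$$\lambda=\frac\beta q-\frac1{1+q}>0,\qquad W_S=\frac{G_SG_S^H}{N},\qquad \Gamma_S=W_S(W_S+\lambda\mathbf I)^{-1}.$$

We use the Marchenko–Pastur and Bai–Yin theorems [19] in the following form. For a fixed $m$-set $S$, the least eigenvalue of $W_S$ tends to $(1-\sqrt\beta)^2$. For $s\ge0$, the trace $N^{-1}\operatorname{Tr}(W_S+s\mathbf I)^{-1}$ tends to the positive root $u(s)$ of
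$$s=\frac\beta u-\frac1{1+u}=-\Psi'(u).$$
Thus $u(\lambda)=q$, and
$$\frac1N\operatorname{Tr}\psi(\Gamma_S)\to\int_0^\lambda u(s)\,ds-\lambda q=\Psi(q).$$

Put $w=(1-\sqrt\beta)^2/2$. Call an $m$-set $S$ *good* if
$$W_S\succeq w\mathbf I,\qquad \frac1N\operatorname{Tr}(W_S+\lambda\mathbf I)^{-1}\le q+\varepsilon,\qquad \max_{k\in S}\,[\psi(\Gamma_S)]_{kk}\le c_1.$$
Goodness depends only on $G$. By unitary invariance and concentration on the sphere, the diagonal entries of $\psi(\Gamma_S)$ converge uniformly to $\Psi(q)/\beta$. A fixed set is therefore good with probability tending to one.

By Markov's inequality, at least half of all $m$-sets are good, with probability tending to one. From now on we condition on such a $G$.

For a good $S$, let $\nu_S$ be the law under which the columns of $X_S$ are independent $\mathcal{CN}(0,\Gamma_S)$ vectors. For $I\subset S$, let $L_{S,I}$ be the density of its marginal on the rows $I$, relative to the standard Gaussian law.

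Let $\gamma_i\in(0,1]$ be the eigenvalues of the principal submatrix $(\Gamma_S)_{II}$. Under $\nu_S$,
$$\ln L_{S,I}=T\sum_i\psi(\gamma_i)+\sum_{i,t}(1-\gamma_i)(1-E_{it}),$$
where the $E_{it}$ are independent unit exponential variables.

Jensen's inequality, applied to each eigenvector of the submatrix, gives
$$\sum_i\psi(\gamma_i)\le\sum_{k\in I}[\psi(\Gamma_S)]_{kk}\le c_1|I|.$$
Since $\mathbb Ee^{x(1-E_{it})}\le e^{x^2/2}$ for $x\ge0$, the second sum exceeds $2N\sqrt T$ with probability at most $e^{-2N}$. Also, under $\nu_S$, the penalty $q(S)$ has mean at most $q+\varepsilon$ and variance $O(1/N)$.

Consequently, for large $N$, the event
$$\mathcal E_S=\big\{q(S)\le q+2\varepsilon,\ \ \ln L_{S,I}\le c_1T|I|+2N\sqrt T\ \text{ for all }I\subset S\big\}$$
has $\nu_S$-probability at least $1/2$.

### C. Second Moment and Concentration

Define
$$\mathcal Z=\binom Km^{-1}\sum_{S\text{ good}}L_{S,S}\,1_{\mathcal E_S}.$$
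Under the original law of $X$, we have $\mathbb E\mathcal Z\ge1/4$.

For two good sets with $I=S\cap S'$, condition on $X_I$. Their two summands become independent. The conditional mean of $L_{S,S}1_{\mathcal E_S}$ is at most $L_{S,I}$, and it vanishes unless $L_{S,I}\le e^{c_1T|I|+2N\sqrt T}$. Since $\mathbb EL_{S',S'}=1$, the expected product is at most this last quantity.

A uniform $m$-set contains a given $I$ with probability at most $(m/K)^{|I|}$. Because $c_1<c$, for large $T$,
$$\mathbb E\mathcal Z^2\le e^{2N\sqrt T}\Big(1+\frac mKe^{c_1T}\Big)^m\le2^Ne^{2N\sqrt T}.$$
Therefore $\Pr(\mathcal Z>0)\ge e^{-3N\sqrt T}$ for large $N$.

Finally, let $F(X)=\min_{S\text{ good}}\sqrt{q(S)}$. This function is $(wNT)^{-1/2}$-Lipschitz, and it is at most $\sqrt{q+2\varepsilon}$ when $\mathcal Z>0$. Gaussian concentration forces
$$\mathbb EF\le\sqrt{q+2\varepsilon}+\sqrt{3/w}\;T^{-1/4}.$$
It also shows that $F-\mathbb EF\to0$ in probability as $N\to\infty$. Letting $T\to\infty$, $\varepsilon\to0$, and $q\downarrow q_{\rm opt}$ completes the proof. ∎
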